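\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newcommand{\CC}{\mathcal{C}}

\title{Equivalence Classes in Massively Parallel Computations\\ with Low Total Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Most conditional lower bounds in the \emph{Massively Parallel Computation} (MPC) model assume that one cycle cannot be told from two cycles in $o(\log n)$ rounds. Nanongkai and Scquizzato supported this assumption by showing that the problem is equivalent to fourteen others, among them connectivity, list ranking, minimum spanning forest, planarity testing, and minimum cut. Their equivalence is stated for $\tilde O(n^2m(n+m))$ total memory, and they asked what remains of it when the total memory is linear or nearly so.

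We prove the following for local memory $O(n^\delta)$, where $\delta\in(0,1)$ is any fixed constant.
\begin{itemize}
\item Suppose that the \emph{search} version of the problem, which is to label the nodes of two equal cycles by the cycle they lie on, can be solved in $o(\log n)$ rounds with $n^{1+o(1)}$ total memory. Then all fourteen problems can be solved in $o(\log n)$ rounds: thirteen with $O(n+m)$ total memory, and minimum cut, using randomization, with $(n+m)n^{o(1)}$. The converse holds for each of list ranking, connected components, minimum spanning forest, and minimum cut.
\item For the \emph{decision} version we lose about a factor $n$ in total memory. An $o(\log n)$-round algorithm with linear total memory, even one that handles only cycles of equal length, gives $o(\log n)$-round algorithms for the thirteen problems with $O(n^2)$ total memory, and a randomized one for minimum cut with $n^{2+o(1)}$.
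\end{itemize}
\end{abstract}

\section{Introduction}

The \emph{Massively Parallel Computation} (MPC) model~\cite{KSV} describes a cluster of machines that work in synchronous rounds on an input too large for any one of them. For a graph with $n$ nodes and $m$ edges, the usual target is an algorithm with $O(n^\delta)$ memory per machine, for a constant $\delta<1$, and with total memory close to $n+m$. Connectivity and several related problems can be solved in $O(\log n)$ rounds under these constraints, and no $o(\log n)$-round algorithm is known for them.

Proving that none exists would yield circuit lower bounds well beyond current techniques~\cite{RVW}. Lower bounds are therefore derived from the \emph{one cycle vs.\ two cycles} conjecture, which says that $o(\log n)$ rounds do not suffice to distinguish an $n$-node cycle from two cycles of $n/2$ nodes.

Nanongkai and Scquizzato~\cite{NS} showed that a refutation would have wide consequences. When the two cycles may have arbitrary lengths, a sublogarithmic algorithm for this problem gives one for every problem in $\mathsf L$. They also collected fourteen problems into one equivalence class~\cite[Theorem~4]{NS}. The algorithms obtained in this way are very large, however. The equivalence is stated for $\tilde O(n^2m(n+m))$ total memory, which is about $n^4$ already for sparse graphs, and the case of linear or near-linear total memory is left as an open problem~\cite[Section~5]{NS}. Moreover, some of the reductions enlarge the instance polynomially, so they need the assumed algorithm to work with a smaller exponent $\delta$ than the algorithm they produce.

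The purpose of this paper is to prove such equivalences with the amounts of memory for which MPC algorithms are normally designed.

\subsection{Summary of Contributions}

Let $\CC$ be the set of the fourteen problems of~\cite[Theorem~4]{NS}; they are listed in Section~\ref{sec:problems}. By \emph{two-cycle labeling} we mean the search version of one cycle vs.\ two cycles: given two cycles of $n/2$ nodes, tell each node which cycle it lies on. Unless stated otherwise, hypotheses and conclusions refer to the same local memory $O(n^\delta)$. The full statements are Theorems~\ref{thm:main} and~\ref{thm:decision}.

\begin{enumerate}
\item {\bf Robustness with linear memory:} If two-cycle labeling can be solved in $o(\log n)$ rounds with $n^{1+o(1)}$ total memory, then every problem in $\CC$ can be solved in $o(\log n)$ rounds. The total memory is $O(n+m)$, except for minimum cut, where it is $(n+m)n^{o(1)}$. The reduction for minimum cut is randomized, and all the others are deterministic.

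\item {\bf Equivalences:} In this hypothesis, two-cycle labeling can be replaced by list ranking, connected components, minimum spanning forest, or minimum cut. With almost linear total memory, either all five problems have sublogarithmic algorithms or none does. The same is true of the first four with linear total memory.

\item {\bf Smaller round complexities:} Suppose that one of the five problems can be solved in $T(n)=o(\log n)$ rounds with linear total memory. Then connected components can be found in $O(T(n)\log\log n)$ rounds with linear total memory. If both local and total memory may grow by a factor $n^\gamma$, for any constant $\gamma>0$, then all of $\CC$ can be solved in $O(T(n^{1+\gamma}))$ rounds.

\item {\bf The decision problem:} For each fixed $\delta$, with polynomial total memory, the conjecture for cycles of \emph{equal} length is equivalent to the corresponding conjecture for any problem in $\CC$. A sublogarithmic algorithm with linear total memory for any of them gives sublogarithmic algorithms for all with $O(n^2)$ total memory, or $n^{2+o(1)}$ for minimum cut.
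\end{enumerate}

The linear bounds need a search problem in the hypothesis. We do not obtain them from the decision problem, and we do not obtain low-memory algorithms for all of $\mathsf L$.

The reductions pass through a problem that we call \emph{path pairing}: in a disjoint union of directed paths, the last node of each path must learn the name of the first. One call to it, on an instance only $b^{O(1)}$ times larger than the node set, lets every node of a graph discover $b$ other nodes of its component. The graph can then be contracted by a factor $b^{\Omega(1)}$. To make room for these calls we first spend $O(\log b+\log\log n)$ rounds on ordinary contractions. If $b=n^{o(1)}$ is large enough, both the contractions and the calls take $o(\log n)$ rounds. Planarity testing and minimum cut need separate arguments, because we can afford only an arbitrarily slowly growing number of successive calls.

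\subsection{Related Work}

Andoni et al.~\cite{ASSWZ}, Behnezhad et al.~\cite{BDELM}, and Coy and Czumaj~\cite{CoyC} developed connectivity algorithms with linear total memory, culminating in $O(\log D+\log\log n)$ rounds for graphs of diameter $D$. The accompanying lower bounds~\cite{BDELM,CoyC} reduce the cycle problem to connectivity, whereas we need the opposite direction. From~\cite{ASSWZ} we take the idea of investing the memory freed by one contraction in a larger one, and the idea of splitting the weight range to compute a minimum spanning forest. Exploration followed by contraction is also the basis of the connectivity algorithm for the stronger adaptive MPC model~\cite{AMPC}.

Short walks were used for connectivity by Nisan, Szemer\'edi, and Wigderson~\cite{NSW} in small space, and by Karger, Nisan, and Parnas~\cite{KNP} and Halperin and Zwick~\cite{HZ} on the PRAM. Lemma~\ref{lem:explore} adapts their method. We use exploration sequences~\cite{Kou,Rei} because their steps are reversible, which turns the walks into disjoint paths.

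Zeh~\cite{Zeh} tests planarity in external memory by means of separators. Holm and T\v{e}tek~\cite{HT} divide and compress planar graphs in the MPC model when a drawing is given. Our planarity reduction follows the same divide-and-compress plan without a drawing, using the certificates of Eppstein et al.~\cite{EGIS}.

For minimum cut we follow Karger~\cite{Kar} in looking for a spanning tree with at most two edges in the cut. Parallel implementations of his tree packing~\cite{GG,AB} compute $O(\log^2 n)$ minimum spanning trees one after another, which is too many here. Ghaffari and Nowicki~\cite{GN} use $O(\log\log n)$ levels of contraction and obtain a $(2+\varepsilon)$-approximation. We sample the tree differently. The analysis uses the contraction argument of Karger and Stein~\cite{KS}, localized as by Nalam and Saranurak~\cite{NaS}, and the analysis of random out-edges by Ghaffari, Nowicki, and Thorup~\cite{GNT}. Our search for the two tree edges adapts the path decompositions and recursive compression of~\cite{GMW,MN}.

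\section{Preliminaries}

\subsection{The MPC Model}

The input is spread over machines of equal capacity, measured in words of $\Theta(\log n)$ bits. This capacity is the \emph{local memory}, and its sum over all machines is the \emph{total memory}. In a round, each machine computes within its own memory and then exchanges messages, sending and receiving no more than it can store. Graphs are simple, and weights are positive integers bounded by $n^{O(1)}$. We fix $\delta\in(0,1)$, which is $1-\epsilon$ in the notation of~\cite{NS}. Hidden constants may depend on $\delta$, and $n$ is sufficiently large.

Sorting and prefix sums on $n^{O(1)}$ items take $O(1)$ rounds, deterministically, with local memory $O(n^\delta)$ and linear total memory~\cite{Goo,GSZ}. The same then holds for table lookups, aggregation by key, copying, contracting a labeled partition, and gathering groups of $O(n^\delta)$ words on one machine each. We use these operations without comment.

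\begin{definition}
Let $T,\mu\ge1$ be nondecreasing, polynomially bounded, efficiently computable functions. A \emph{$(T,\mu)$-algorithm} solves every instance with $n$ nodes and at most $3n$ edges, with probability at least $2/3$, in $T(n)$ rounds with local memory $O(n^\delta)$ and total memory $O(n\mu(n))$.
\end{definition}

Thus our hypotheses concern only sparse inputs, while our conclusions hold for all inputs. A \emph{stage} of a reduction consists of $O(1)$ rounds and one batch of parallel calls. The memory bounds stated for a reduction exclude the memory used inside its calls.

\subsection{The Problems}\label{sec:problems}

The set $\CC$ contains four \emph{search problems}. \emph{List ranking} asks for the position of each node in a linked list. \emph{Connected components} asks for a label for each node that identifies its component. \emph{Minimum spanning forest} (MSF) asks for the edges of such a forest. \emph{Minimum cut} asks for a nontrivial bipartition of the nodes of least crossing weight; as in~\cite{NS}, the graph may be disconnected.

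The other ten problems are graph connectivity, connectivity of a disjoint union of cycles, $st$-connectivity, $st$-reachability in digraphs of out-degree at most one, cycle detection, counting components, bipartiteness, planarity testing, evaluation of a Boolean formula given by pointers, and \emph{order between vertices} (ORD). The last one asks which of two given nodes comes first in a linked list. From now on, one cycle vs.\ two cycles always refers to two cycles of equal length.

\subsection{Background}

We use five known results. The first is the MPC form of the method of conditional expectations, in which a seed is fixed $\Theta(\delta\log n)$ bits at a time.

\begin{fact}[see, e.g., \cite{CoyC}]\label{f:seed}
Consider a sum of $n^{O(1)}$ indicator variables, each computable from a uniformly random seed of $O(\log n)$ bits and the data on one machine. A seed for which the sum is at most its expectation can be found deterministically in $O(1)$ rounds, with local memory $O(n^\delta)$ and linear total memory.
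\end{fact}

A \emph{$b$-port graph} on a node set $V$ is an involution $\rho$ of $V\times\mathbb Z_b$. Its fixed points are loops, and its other orbits are edges. For $d\in\mathbb Z_b$ define $\pi_d(v,i)=(u,j+d)$, where $(u,j)=\rho(v,i)$. Note that $\pi_d$ is a permutation. The \emph{walk} of a sequence $d_1,\dots,d_\ell$ from a port $x_0$ visits the nodes of the ports $x_0,\dots,x_\ell$, where $x_t=\pi_{d_t}(x_{t-1})$.

\begin{fact}[Reingold~\cite{Rei}]\label{f:uxs}
Given $k$ and $b$, one can compute in time $(kb)^{O(1)}$ a sequence whose walk visits all nodes, from every port of every connected $b$-port graph with $k$ nodes.
\end{fact}

\begin{fact}[Lipton and Tarjan~\cite{LT}]\label{f:sep}
Let a planar graph have $k$ nodes with nonnegative costs summing to $1$, and let $0<\eta\le1$. There are $O(\sqrt{k/\eta})$ nodes whose removal leaves no component of cost greater than $\eta$.
\end{fact}

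\begin{fact}[Eppstein, Galil, Italiano, and Spencer~\cite{EGIS}]\label{f:cert}
Given a planar graph $G$ and $X\subseteq V(G)$, one can compute in linear time a graph $G'$ of size $O(|X|)$, with $X\subseteq V(G')$, that has the following property. For every graph $R$ that shares only nodes of $X$ with $G$ and $G'$, the graph $G\cup R$ is planar if and only if $G'\cup R$ is.
\end{fact}

\begin{fact}[Nash-Williams~\cite{NW}, Tutte~\cite{Tut}; fractional form]\label{f:pack}
For a graph with edge weights $w$ and a rational $\sigma>0$, the following are equivalent.
(i) Every partition of the nodes into $p$ parts is crossed by weight at least $\sigma(p-1)$.
(ii) Some distribution on spanning trees contains each edge $e$ with probability at most $w(e)/\sigma$.
\end{fact}

A distribution as in (ii) can be found in polynomial space, by searching for a basic solution of the corresponding linear program.

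\section{Massively Parallel Computations and Path Pairing}

In this section we first show that each of our problems can be used to solve path pairing. We then derive two tools from path pairing.

\subsection{Efficient Simulation of Path Pairing}

We call the first node of a directed path its \emph{head} and the last its \emph{tail}. In path pairing, every tail must learn the name of its head.

\begin{lemma}\label{lem:pair}
There is a constant $a$ such that path pairing on at most $M$ nodes can be solved in $O(T(aM))$ rounds with local memory $O(M^\delta)$ and
\begin{enumerate}
\item[(i)] total memory $O(M\mu(aM)\log^2M)$, if two-cycle labeling or one of the four search problems has a $(T,\mu)$-algorithm;
\item[(ii)] total memory $O(M^2\mu(aM)\log^2M)$, if one cycle vs.\ two cycles or any problem in $\CC$ has a $(T,\mu)$-algorithm.
\end{enumerate}
The solution is deterministic if the given algorithm is. Otherwise its error probability is at most any prescribed inverse polynomial in $M$.
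\end{lemma}

\begin{proof}
Discard paths with one node, and rename the nodes so that names have $O(\log M)$ bits. We treat the bit positions in parallel, so it suffices to pass one bit from each head to its tail. The \emph{hairpin} of a path $v_1,\dots,v_k$ is the path $v_1,\dots,v_k,v_k',\dots,v_1'$, where the $v_i'$ are new nodes. The head knows both ends of its hairpin. Hence, by sorting the heads, we can concatenate any set of hairpins in $O(1)$ rounds.

(i) For two-cycle labeling, make copies $0$ and $1$ of every hairpin. For $z\in\{0,1\}$, form cycle $z$ by concatenating, over all paths, copy $z\oplus x$ of the hairpin, where $x$ is the bit of the head. The two cycles have equal length, and copy $0$ of a tail lies on cycle $x$. A single head tells us which label belongs to which cycle, and then every tail reads off its bit. Connected components and minimum cut both solve two-cycle labeling directly.

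For list ranking, concatenate all hairpins and sort the nodes by rank. The head of a tail is the nearest head before it.

For MSF, give the path edges weight $1$ and add a node $r$. Join $r$ to each head with bit $1$ by an edge of weight $1$, and to each tail by an edge of weight $2$. The latter edge is a bridge if the bit is $0$, and is the unique heaviest edge of a cycle if the bit is $1$. So it belongs to the MSF exactly when the bit is $0$.

(ii) Form a list consisting of the hairpins with bit $0$, then a marker node, then the hairpins with bit $1$. Each tail learns its bit from its own call to ORD, which compares it with the marker. By Proposition~\ref{prop:ord} in the appendix, ORD reduces with a constant-factor increase in size to each problem not covered by (i).

If the given algorithm is randomized, we run $O(\log M)$ independent copies of everything, and each tail takes the majority answer.
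\end{proof}

\subsection{Consequences of Path Pairing}

\begin{lemma}\label{lem:explore}
There is a constant $c\ge3$ with the following property. Let $b\ge2$, and let $H$ be a graph with $\nu$ nodes and maximum degree at most $b$. Suppose that a machine can store $b^c$ words. With $O(1)$ rounds, total memory $O(\nu b^c)$, and one call to path pairing on at most $\nu b^c$ nodes, every node $v$ can learn a connected set $X(v)\ni v$. This set is the component of $v$ if the component has at most $b$ nodes, and has $b+1$ nodes otherwise.
\end{lemma}

\begin{proof}
Add loops to make $H$ a $b$-port graph, and take the sequence $d_1,\dots,d_\ell$ of Fact~\ref{f:uxs} for $k=b+1$. Create a node $(x,t,j)$ for each port $x$ and all $0\le t\le j\le\ell$, with an arc from $(x,t-1,j)$ to $(\pi_{d_t}(x),t,j)$. Since the maps $\pi_d$ are permutations, these arcs form disjoint paths, on $\nu b^{O(1)}$ nodes in all. Pairing them gives the $j$-th node of the walk from $(v,0)$, for every $v$ and $j$. Let $X(v)$ consist of the first $b+1$ distinct nodes of this walk, or of all its nodes if there are fewer.

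Suppose that $|X(v)|\le b$ and that some edge leaves $X(v)$. Keep only the nodes of $X(v)$. At the port of that edge attach a path of $b+1-|X(v)|$ new nodes, and turn all remaining unmatched ports into loops. The result is a connected $b$-port graph with $b+1$ nodes. The walk is the same in this graph, so it misses the new nodes, contradicting Fact~\ref{f:uxs}.
\end{proof}

Now let the edges of a graph $G$ be totally ordered by weight, and let $G_\tau$ consist of all nodes and the $\tau$ lightest edges, with $G_\tau=G$ for $\tau\ge m$. A \emph{cluster} is a component of some $G_\tau$. Any two clusters are nested or disjoint. Given $b$, let $Q(v)$ be the largest cluster that contains $v$ and has at most $b$ nodes. The sets $Q(v)$ partition the nodes.

\begin{lemma}\label{lem:cluster}
Let $G$ have $\nu$ nodes, let $b\ge2$, and suppose that a machine can store $b^3$ words. The sets $Q(v)$ can be found in $O(1+\log_b\nu)$ stages with total memory $O(m+\nu b^3)$. Each stage asks for the components with at most $b$ nodes in $b-1$ subgraphs of $G$ of maximum degree at most $b$.
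\end{lemma}

\begin{proof}
Let $h$ be the least integer with $b^h>m$. Let $\tau(v)$ be the largest $\tau<b^h$ for which the component of $v$ in $G_\tau$ has at most $b$ nodes. We determine one base-$b$ digit of $\tau(v)$ per stage, starting with the most significant. Let $\tau_0(v)$ be the value of the known digits, let $\Delta$ be the place value of the next digit, and put $\theta_j(v)=\tau_0(v)+j\Delta$ for $1\le j<b$. We must decide whether the component $Z$ of $v$ in $G_{\theta_j(v)}$ has at most $b$ nodes.

Let $H_j$ contain an edge $\{u,u'\}$ if it is among the $b$ lightest edges at both endpoints and its rank is at most $\min\{\theta_j(u),\theta_j(u')\}$. Suppose that $|Z|\le b$. Then all nodes of $Z$ have the same value of $\tau$, and hence of $\theta_j$. Each of them has fewer than $b$ edges of rank at most $\theta_j(v)$. Therefore $Z$ is also the component of $v$ in $H_j$.

It follows that $|Z|\le b$ if and only if the component $X$ of $v$ in $H_j$ has at most $b$ nodes and no edge of $G$ of rank at most $\theta_j(v)$ leaves $X$. One machine can check the second condition from the $b$ lightest edges at each node of $X$, because fewer than $b$ edges at a node stay inside $X$. The largest set accepted for $v$ is $Q(v)$; if none is accepted, then $Q(v)=\{v\}$.
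\end{proof}

\section{Reductions and Equivalences with Low Total Memory}

We call connected components, list ranking, and MSF the \emph{basic problems}. We first reduce them to path pairing, and then reduce the rest of $\CC$ to them.

\subsection{Connected Components, List Ranking, and Spanning Forests}

In this subsection list nodes carry weights, and list ranking asks for all prefix sums. A sublist can then be contracted to one node that carries its total weight. For MSF we break ties by edge identifiers, and after each contraction we keep only the lightest of any parallel edges. We begin with instances that have far fewer nodes than there is memory.

\begin{lemma}\label{lem:slack}
There is a constant $K_0\ge2$ such that the following holds for $K_0\le K\le M$ and instances with at most $M/K$ nodes. Connected components and list ranking can be solved in $O(\log(2+\log_KM))$ stages, and MSF in $O(\log_KM)$ stages. Each stage makes one call to path pairing on at most $M$ nodes. The reductions are deterministic, with local memory $O(M^\delta)$ and total memory $O(m+M)$.
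\end{lemma}

\begin{proof}
We work in phases. If $\nu$ nodes remain, let $b$ be the largest power of $4$ with $b^{c+1}\le(M/\nu)^\delta$. Then $b$ parallel applications of Lemma~\ref{lem:explore} fit in the memory and in one call. We will show that a phase leaves at most $5\nu/\sqrt b$ nodes. For large $K_0$, this multiplies $\log(M/\nu)$ by a constant greater than $1$, so there are $O(\log(2+\log_KM))$ phases. Each phase keeps a record of $O(\nu)$ words, and at the end the contractions are undone in reverse order.

\emph{Connected components.} A node $v$ of degree greater than $b$ lets $N(v)$ consist of $b$ of its neighbors. Apply Lemma~\ref{lem:explore} to the subgraph induced by the other nodes. If $|X(v)|=b+1$, put $N(v)=X(v)$. Otherwise, if $X(v)$ has a neighbor $u$ of degree greater than $b$, put $N(v)=N(u)$. In the remaining case $X(v)$ is a whole component, which we label and remove. Every remaining node $v$ now has a set $N(v)$ of at least $b$ nodes in its component.

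Sample the nodes pairwise independently with probability $b^{-1/2}$. Call $v$ a \emph{leader} if it is sampled or if $N(v)$ contains no sampled node. By Chebyshev's inequality, the second event has probability at most $b^{-1/2}$. Fact~\ref{f:seed} therefore gives a sample with at most $2\nu/\sqrt b$ leaders. Merge every other node $v$ into a sampled node of $N(v)$. This preserves the components, and the phase takes $O(1)$ stages.

\emph{List ranking.} If $\nu\le b$, use one machine. Otherwise view the list as an undirected path, and choose leaders as above with $N(v)=X(v)$. Every node is within distance $b$ of a leader, so each maximal run of non-leaders has at most $2b$ nodes. Gather the runs by applying Lemma~\ref{lem:explore} to the non-leaders with parameter $2b$; this fits because $(2b)^c\le b^{c+1}$ for large $K_0$. Contracting the runs leaves at most $4\nu/\sqrt b+1\le5\nu/\sqrt b$ nodes, again in $O(1)$ stages.

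\emph{MSF.} Compute the sets $Q(v)$ by Lemmas~\ref{lem:explore} and~\ref{lem:cluster}. For each such set $Q$, select the minimum spanning tree of $G[Q]$ and the lightest edge leaving $Q$, if there is one. The tree belongs to the MSF because $Q$ is a cluster, and the edge belongs to it by the cut property.

Let $F$ be a component of the selected edges that is not a component of $G$. We claim that $F$ has more than $b$ nodes. Among the sets $Q\subseteq F$, take one whose selected outgoing edge $e$ has the least rank $r$, and let $Q'\subseteq F$ be the set at the other end of $e$. No edge lighter than $e$ leaves $Q$ or $Q'$. Hence both are components of $G_{r-1}$, and $Q\cup Q'$ is a cluster. The maximality of $Q$ gives $|Q\cup Q'|>b$, as claimed.

Find the components of the selected edges by the first part of this proof, contract them, and discard isolated nodes. At most $\nu/b$ nodes remain. The phase takes $O(\log M/\log(M/\nu))$ stages. These bounds decrease geometrically, so their sum is $O(\log_KM)$.
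\end{proof}

The spare memory that Lemma~\ref{lem:slack} needs is supplied by the classical random-mate contraction.

\begin{lemma}\label{lem:shrink}
Let $2\le R\le n$. An instance of a basic problem reduces deterministically to one with at most $n/R$ nodes in $O(\log R)$ rounds, with local memory $O(n^\delta)$ and total memory $O(n+m)$.
\end{lemma}

\begin{proof}
In a graph, discard the isolated nodes and let each node point along its lightest edge, using identifiers as weights if there are none. This edge belongs to the MSF. In a list, let each node but the last point to its successor. Give the nodes pairwise independent random bits, and merge each node with bit $0$ into its target if the target has bit $1$. The merged sets are stars. Among $\nu\ge2$ nodes the expected number of merges is at least $(\nu-1)/4\ge\nu/8$, and Fact~\ref{f:seed} achieves this number. Repeat $O(\log R)$ times. The records needed to undo the merges have geometrically decreasing sizes.
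\end{proof}

Nine further problems follow by standard constructions.

\begin{lemma}\label{lem:easy}
Every problem in $\CC$ other than MSF, planarity testing, and minimum cut reduces deterministically, in $O(1)$ rounds with linear total memory, to $O(1)$ calls to connected components or list ranking with $O(n)$ nodes and $O(n+m)$ edges.
\end{lemma}

\begin{proof}
This is immediate for ORD, for counting components, and for the three undirected connectivity problems. A graph with $k$ components has a cycle if and only if $m>n-k$. It is bipartite if and only if its bipartite double cover has $2k$ components. In a digraph of out-degree at most one, delete the arc leaving $t$. Then $s$ reaches $t$ if and only if they are connected when directions are ignored.

For a formula, create nodes $(g,*)$, $(g,0)$, and $(g,1)$ for each gate $g$. The node $(g,*)$ points to $(g,x)$ if $g$ is the constant $x$, and otherwise to $(h,*)$ for the first child $h$ of $g$. Now let $h$ be any child of $g$. If $g$ is a negation, $(h,x)$ points to $(g,1-x)$. If $g$ is an AND or OR gate, $(h,x)$ points to $(g,x)$ when $x$ determines $g$ or $h$ is the last child, and otherwise to $(h',*)$ for the next child $h'$. The formula with root $r$ is true if and only if $(r,*)$ reaches $(r,1)$.
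\end{proof}

We will also need to root a forest and compute its subtree sizes and preorder numbers. This takes $O(1)$ calls to the basic problems: choose a root in each component, concatenate the Euler tours of the trees, and rank the resulting list~\cite{TV}.

\subsection{Planarity Testing}

\begin{lemma}\label{lem:planar}
Planarity testing reduces deterministically to $O(1)$ calls to the basic problems on instances of size $O(n)$, with $O(1)$ rounds, local memory $O(n^\delta)$, and total memory $O(n+m)$.
\end{lemma}

\begin{proof}
Let $d=\lceil n^{\delta/5}\rceil$. Given a graph $G$ with $\nu\le n$ nodes, we either reject it correctly or replace it by a graph with $O(\nu/d)$ nodes that is planar if and only if $G$ is. After $O(1)$ repetitions, one machine can finish. Reject if $G$ has more than $3\nu$ edges. Otherwise let $X$ be the set of nodes of degree greater than $d$, so that $|X|\le6\nu/d$.

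\emph{Dividing.} Treat in parallel all components $Z$ of $G-X$ with more than $d^4$ nodes. Take a rooted spanning tree of $Z$ and put $z=\lceil|Z|/d^4\rceil$. Let $f(v)$ be the size of the subtree of $v$, divided by $z$ and rounded down. Following~\cite{GMT}, call $v$ \emph{critical} if $f(v)\ge1$ and $f(v)>f(u)$ for every child $u$. Delete the tree edges between critical nodes and their children, and call the resulting subtrees \emph{parts}.

Each part has at most $z$ nodes. This is clear if its top node $t$ has $f(t)=0$. Otherwise, descend from $t$ through children with the same value of $f$ until a critical node $v$ is reached. The subtree sizes of $t$ and $v$ differ by less than $z$, and the part contains no proper descendant of $v$.

If $f(v)\ge1$, the subtree of $v$ contains at most $2f(v)-1$ critical nodes. This follows by induction, since the values of $f$ at the children sum to at most $f(v)$. If at least two children have positive values, their subtrees contain at most $2f(v)-2$ critical nodes. If exactly one does, $v$ is critical only when that value is smaller than $f(v)$. If none does, $v$ is the only critical node. Hence $Z$ has at most $2d^4$ critical nodes and at most $2d^5+1$ parts.

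Contract the parts in $G[Z]$. Reject if this minor has more than three times as many edges as nodes. Otherwise it fits on one machine, and we reject if it is not planar. Apply Fact~\ref{f:sep} to it with $\eta=1/d$ and costs proportional to the sizes of the parts. We obtain $O(d^3)$ parts, containing $O(d^3z)=O(|Z|/d)$ nodes, whose removal splits $Z$ into components with at most $|Z|/d$ nodes. Add these nodes to $X$.

After $\lceil\log_dn\rceil=O(1)$ such divisions, we still have $|X|=O(\nu/d)$, and every component of $G-X$ has at most $d^4$ nodes.

\emph{Compressing.} For a component $Y$ of $G-X$, let $\Gamma(Y)\subseteq X$ be its set of neighbors, and let $G_Y$ consist of the edges incident to $Y$. This graph has at most $d^5$ edges, so it fits on one machine. Reject if it is not planar.

If $|\Gamma(Y)|\le1$, delete $Y$; this does not affect planarity. If two or more components have $\Gamma(Y)=\{x,y\}$, then $G_Y+xy$ is a minor of $G$ for each of them. Reject if one of these graphs is not planar, and otherwise replace all these components by the edge $xy$. The new graph is a minor of the old one. Conversely, gluing planar graphs along an edge preserves planarity. So this replacement does not affect planarity either.

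If the graph is planar, the remaining components satisfy $\sum_Y|\Gamma(Y)|\le12|X|$. Indeed, those with two neighbors correspond to distinct edges of a simple planar graph on $X$, and contribute at most $6|X|$. Contracting the $q$ components with three or more neighbors gives a bipartite planar graph with $e$ edges, where $3q\le e\le2(|X|+q)$, and hence $e\le6|X|$. Reject if the bound fails. Otherwise replace each $G_Y$ by the graph of Fact~\ref{f:cert} for the set $\Gamma(Y)$, and remove loops and parallel edges. Applying Fact~\ref{f:cert} to one component at a time shows that the answer is unchanged. The result has $O(|X|)=O(\nu/d)$ nodes.
\end{proof}

\subsection{Minimum Cut}

Connected components handles disconnected graphs, so let $G$ be connected, with edge weights $w$ and minimum cut weight $\lambda$. Write $w(\partial X)$ for the weight of the edges leaving a set $X$. Fix an integer $C$ with $C_0\le C\le\log\log n$, and put $b=\lceil n^{1/C^2}\rceil$. The constant $C_0\ge2$ is chosen so that the $b^{O(1)}$ words needed by the local computations below fit in $O(n^\delta)$ memory. We try the $O(\log n)$ relevant values $\sigma=0.35\cdot(8/7)^i$ in parallel, and may therefore assume that
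\[
0.35\lambda\le\sigma\le0.4\lambda .
\]

Call a set of nodes of a weighted graph \emph{strong} if the subgraph it induces satisfies the conditions of Fact~\ref{f:pack}. We need two properties of strong sets.
\begin{enumerate}
\item[(S1)] The union of two intersecting strong sets is strong. To see this, draw a tree of the first set and complete it with edges from a tree of the second. An edge inside the first set can come only from the first tree, and any other edge only from the second. Hence the maximal strong subsets of any set partition it.
\item[(S2)] Every set has a partition into some number $p$ of strong sets that is crossed by weight at most $\sigma(p-1)$. To see this, minimize the crossing weight minus $\sigma p$ over all partitions. Compare the minimizer with its refinements and with the trivial partition.
\end{enumerate}

\paragraph{Sampling a spanning tree.}
A \emph{trial} grows a forest of $G$, starting with no edges. The node sets of its trees are called \emph{blocks}. To \emph{offer} a sequence of edges is to scan it and add each edge that joins two different blocks. This takes one call to MSF, with positions in the sequence as weights, and one call to connected components. The trial stops as soon as one block remains, or after $J=\lceil2\log_bn\rceil$ phases.

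At the start of a phase, let $H$ be obtained from $G$ by contracting the blocks and adding up the weights of parallel edges. Let $\nu$ be its number of nodes. The phase has three steps.
\begin{enumerate}
\item Do the following $\lceil b^{4C}(b+1)\ln n\rceil$ times, independently and in parallel. Order the edges of $H$ by independent exponential clocks whose rates are the weights. Compute the sets $Q(v)$ for this order, and their maximal strong subsets with respect to the weights of $H$. Let $S_1,S_2,\dots$ be all the strong sets obtained. For each $i$, draw a spanning tree of $H[S_i]$ as in Fact~\ref{f:pack}, and replace each of its edges by a corresponding edge of $G$, chosen with probability proportional to weight. Offer these trees in the order of $i$.
\item Repeat $h=\lceil\log_2(16C)\rceil$ times: record the lightest cut around a single block; let every block draw an outgoing edge of $G$, independently and with probability proportional to weight; offer these edges.
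\item Let $\theta=\ln b/((C-1)\sigma)$. Draw each edge $e$ of $G$ independently with probability $1-\exp(-\theta w(e))$, and offer these edges.
\end{enumerate}

\begin{lemma}\label{lem:trial}
With probability $n^{-O(1/C)}$, a trial records a minimum cut or ends with a spanning tree that has at most two edges in some minimum cut.
\end{lemma}

\begin{proof}
Fix a minimum cut, with edge set $E^*$. Call a phase \emph{good} if it records a minimum cut, or if Steps 2 and 3 draw no edge of $E^*$ and at most $\max\{1,3\nu/b\}$ blocks remain. We bound the probability that a phase is good, given that the earlier phases were good and recorded no minimum cut.

If $\nu\le b$, then $Q(v)=V(H)$. This set is strong, since a partition into $p\ge2$ parts is crossed by weight at least $p\lambda/2$. So Step 1 ends the trial. From now on let $\nu>b$.

\emph{Step 1.} We claim that the following holds with probability at least $1/2$:
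\begin{quote}
$(*)$ Every $X\subseteq V(H)$ with $|X|\le b$ and $w(\partial X)\le C\lambda$ meets at most $15C$ blocks after Step 1.
\end{quote}
Fix such a set $X$ and one of the random orders, and put $B=w(\partial X)$. Contract the edges inside $X$ in this order. Suppose that $X$ currently consists of $j$ pieces, with total weight $I$ between different pieces. Stop with success if $I<C\lambda$, and with failure if an edge leaving $X$ comes up first.

Each piece has outgoing weight at least $\lambda$, so $B+I\ge j\lambda/2$. Before we stop, we also have $B\le C\lambda\le I$. Thus the next edge that leaves a piece also leaves $X$ with probability $B/(B+I)\le\min\{1/2,2C/j\}$. Using $1-x\ge e^{-2x}$ for $0\le x\le0.65$, the probability of success is at least
\[
\exp\Bigl(-\sum_{j=2}^b 4C/j\Bigr)\ge b^{-4C}.
\]
On success every piece is a cluster with at most $b$ nodes, so it lies in some $Q(v)$. Partition the pieces by (S2), into $p$ strong sets altogether. Each of these lies in some $S_i$, and so in one block. Summing their outgoing weights gives
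\[
p\lambda\le B+2I+2\sigma p\le3C\lambda+0.8\,p\lambda ,
\]
that is, $p\le15C$. All the orders fail for $X$ with probability at most $n^{-b-1}$, and there are at most $n^b$ nonempty sets $X$. This proves the claim.

\emph{Step 2.} Consider one repetition, and suppose that no minimum cut has been recorded and no edge of $E^*$ has been drawn in Steps 2 and 3 so far. For a block $P$, let $\kappa(P)$ be the weight of the edges of $E^*$ leaving it. We claim that $\kappa(P)\le0.65\,w(\partial P)$.

Suppose first that every block lies on one side of the cut. Then $P$ is not a whole side, since otherwise a minimum cut would have been recorded. Moving $P$ to the other side gives a cut of weight $\lambda+w(\partial P)-2\kappa(P)$, so $\kappa(P)\le w(\partial P)/2$. Otherwise, consider the first time a block came to meet both sides. This happened in Step 1 of some phase, so one of its sets $S_i$ had nodes on both sides. Since $S_i$ is strong, edges of $E^*$ of total weight at least $\sigma$ have been inside a block since the end of that step. Hence $\kappa(P)\le\lambda-\sigma\le0.65\,w(\partial P)$.

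Moreover, $\sum_P\kappa(P)/w(\partial P)\le2$. So the repetition avoids $E^*$ with probability $\prod_P(1-\kappa(P)/w(\partial P))\ge e^{-4}$. The whole step avoids $E^*$ or records a minimum cut with probability at least $e^{-4h}$.

\emph{Step 3.} Assume $(*)$ and that the trial has not ended. Each repetition of Step 2 merged every block with another one, so each block now contains at least $16C$ of the blocks left by Step 1. Call a block \emph{small} if it contains at most $b$ nodes of $H$. By $(*)$, every small block arising in Step 3 has outgoing weight greater than $C\lambda$, of which at least $(C-1)\lambda$ is outside $E^*$.

No edge of $E^*$ is drawn with probability $e^{-\theta\lambda}\ge b^{-3/(C-1)}$. Condition on this, and reveal the other edges by exponential clocks running until time $\theta$. When there are $j$ small blocks, the edges leaving them have total rate at least $j(C-1)\lambda/2$. Each such edge decreases $j$, and no edge increases it. The expected final number of small blocks is therefore at most $\nu e^{-(C-1)\lambda\theta/2}\le\nu/b$. With probability at least $1/2$ there are at most $2\nu/b$ of them, and there are at most $\nu/b$ other blocks.

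\emph{Conclusion.} A phase is good with probability at least $\frac14e^{-4h}b^{-3/(C-1)}$. Since $3/b\le b^{-1/2}$, within $J$ good phases the trial records a minimum cut or completes a spanning tree. We have $b^J\le n^3$ and $hJ=O(C^2\log C)$, with $C\le\log\log n$. So this happens with probability $n^{-O(1/C)}$.

The blocks left by Step 1 depend on the sets $S_i$ but not on the trees drawn in them. We may therefore condition on all the other random choices, which determine the event just considered. An edge $e$ can be added in Step 1 only from the first set $S_i$ that contains both its endpoints, and so with probability at most $w(e)/\sigma$. The expected number of edges of $E^*$ added in this way is at most $\lambda/\sigma\le20/7$. By Markov's inequality, there are at most two with probability at least $1/21$.
\end{proof}

\paragraph{Finding the cut from the tree.}

\begin{lemma}\label{lem:respect}
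Given a spanning tree of $G$, one can compute a cut that is minimum whenever some minimum cut has at most two edges in the tree. This takes $O(1)$ calls to the basic problems on instances of size $O(n)$, and $O(C^2)$ rounds with total memory $(n+m)b^2\log^{O(1)}n$.
\end{lemma}

\begin{proof}
Root the tree. Name the nodes $0,\dots,n-1$ in a preorder that visits a largest child subtree last. Let $D_u$ be the set of descendants of $u$, including $u$, let $\chi_u$ be its indicator vector, and let $\alpha(u)=w(\partial D_u)$. Cuts with one tree edge are handled by minimizing $\alpha$ over non-root nodes.

Let $L$ be the Laplacian of $G$. For distinct non-root nodes $u,v$ and $z=\chi_u\pm\chi_v$,
\begin{equation}\label{eq:form}
\sum_{\{x,y\}\in E}w(xy)(z_x-z_y)^2=\alpha(u)+\alpha(v)\pm2\sum_{x\in D_u,\ y\in D_v}L_{xy}.
\end{equation}
The support of $z$ is nonempty and omits the root, and the cut around it has weight at most~\eqref{eq:form}. If a minimum cut contains exactly the tree edges above $u$ and $v$, then~\eqref{eq:form} equals $\lambda$ for one sign: plus if the subtrees are disjoint, and minus if they are nested. In that case the last sum is nonzero, as $\alpha(u)+\alpha(v)\ge2\lambda$. So it suffices to minimize~\eqref{eq:form} over a family of pairs that includes all those for which the last sum is nonzero.

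The nodes with a common last descendant form a path $P$. Let $I_P$ be the set of descendants of its top node. Each node lies in $O(\log n)$ of the intervals $I_P$, because a child that is not visited last has at most half as many descendants as its parent. For $u\in P$ we have $D_u=\{x\in I_P:x\ge u\}$. For each nonzero entry $L_{xy}$ and each pair of paths with $(x,y)\in I_P\times I_{P'}$, create a \emph{point} $(x,y)$ for the pair $(P,P')$. There are $O((n+m)\log^2n)$ points. For $u\in P$, the value $\alpha(u)$ is the sum of $L_{xy}$ over the points of $(P,P)$ with $\min\{x,y\}\ge u$, so prefix sums give all these values.

Form an \emph{instance} for each sign, each bit position $i$, and each ordered pair $(P,P')$ that has a point. Its \emph{rows} are the non-root nodes of $P$ whose $i$-th bit is $0$, and its \emph{columns} are the non-root nodes of $P'$ whose $i$-th bit is $1$. The bit enforces $u\ne v$, and loses no pair because~\eqref{eq:form} is symmetric. Rows and columns have cost $\alpha$, and points have weight $\pm2L_{xy}$. We must find a row $u$ and a column $v$ that minimize their two costs plus the weight of the points with $x\ge u$ and $y\ge v$.

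An instance with $p\ge1$ points can be \emph{pruned} to size $O(p)$. The first coordinates of the points divide the rows into at most $p+1$ ranges, and only the cheapest row of a range matters. The same holds for columns. We construct the initial instances directly in pruned form, using precomputed minima over the dyadic ranges of each path.

Every instance initially lies in a square of side $b^{\lceil\log_bn\rceil}$. Divide the square into $b^2$ equal subsquares, and make a copy of the instance for each subsquare $U\times W$, keeping the rows in $U$ and the columns in $W$. For a point with $x\notin U$, the condition $x\ge u$ is the same for all rows $u\in U$, so its contribution can be moved into the column costs. Likewise, the contribution of a point with $x\in U$ and $y\notin W$ can be moved into the row costs. Both updates are prefix sums. Solve at once every new instance that has no points or whose square has side $1$, and prune the others. The total number of points does not grow. After $\lceil\log_bn\rceil\le C^2$ such divisions, all instances are solved.
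\end{proof}

\begin{proposition}\label{prop:cut}
For $C_0\le C\le\log\log n$, a minimum cut can be found with high probability in $O(C^4)$ stages, with local memory $O(n^\delta)$ and total memory $(n+m)n^{O(1/C)}$. Each stage makes $n^{O(1/C)}$ calls to the basic problems on instances with $O(n)$ nodes and $O(n+m)$ edges.
\end{proposition}

\begin{proof}
For each value of $\sigma$, run $n^{O(1/C)}$ trials in parallel and apply Lemma~\ref{lem:respect} to every spanning tree obtained. Output the lightest cut computed or recorded. By Lemma~\ref{lem:trial}, it is minimum with high probability. A trial has $O(C^2)$ phases. Each phase takes $O(C^2)$ stages by Lemma~\ref{lem:cluster}, whose requests we answer by calls to connected components. All the numbers of copies involved are $n^{O(1/C)}$. Finally, $O(\log n)$ random bits per random choice suffice to change the outcome with only inverse polynomial probability.
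\end{proof}

\subsection{The Equivalence Classes}

Combining the reductions gives our main result.

\begin{theorem}\label{thm:main}
Fix $\delta\in(0,1)$. Suppose that one of two-cycle labeling, list ranking, connected components, MSF, and minimum cut has a $(T,\mu)$-algorithm.
\begin{enumerate}
\item[(a)] If $T(n)=o(\log n)$ and $\mu(n)=n^{o(1)}$, then two-cycle labeling and every problem in $\CC$ can be solved in $o(\log n)$ rounds with local memory $O(n^\delta)$. The total memory is $(n+m)n^{o(1)}$ for minimum cut and $O(n+m)$ for the others. More precisely, MSF and planarity testing take
\[
O\bigl(\log\mu(n)+\sqrt{T(n)\log n}\,\bigr)
\]
rounds, and the problems other than these two and minimum cut take
\[
O\Bigl(\log\mu(n)+T(n)\log\bigl(2+\tfrac{\log n}{T(n)}\bigr)\Bigr).
\]
\item[(b)] For arbitrary $T$ and $\mu$ and every constant $\gamma>0$, all these problems can be solved in $O(T(n^{1+\gamma}))$ rounds, with local memory $O(n^{\delta+\gamma})$ and total memory $O((n+m)\,n^\gamma\mu(n^{1+\gamma}))$.
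\end{enumerate}
The algorithms succeed with high probability. If the assumed algorithm is deterministic, so are all of them except the one for minimum cut.
\end{theorem}

\begin{proof}
(a) Let $M=\lfloor n/(a\mu(n)\log^2n)\rfloor=n^{1-o(1)}$. By Lemma~\ref{lem:pair}(i), path pairing on $M$ nodes takes $O(T(n))$ rounds and total memory $O(n)$. Given an instance of a basic problem with $O(n)$ nodes, use Lemma~\ref{lem:shrink} to reduce it to at most $M/K$ nodes. This takes $O(\log\mu(n)+\log\log n+\log K)$ rounds. Then apply Lemma~\ref{lem:slack}.

For connected components and list ranking choose $K=K_02^{T(n)}$, and for MSF choose $K=K_02^{\sqrt{T(n)\log n}}$. Both values are $n^{o(1)}$, and they give the displayed bounds. The term $\log\log n$ is absorbed, since $t\log(2+x/t)\ge\log(2+x)$ for $t\ge1$. Both bounds are $o(\log n)$. Lemmas~\ref{lem:easy} and~\ref{lem:planar} extend them to the remaining problems other than minimum cut.

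Let $T'=o(\log n)$ bound the number of rounds for the basic problems. Apply Proposition~\ref{prop:cut} with
\[
C=\bigl\lfloor\min\{\log\log n,\ (\log n/T')^{1/5}\}\bigr\rfloor .
\]
It takes $O(C^4T')=o(\log n)$ rounds. As $C$ tends to infinity, its total memory is $(n+m)n^{o(1)}$.

(b) Omit Lemma~\ref{lem:shrink}, and take $M=\lfloor n^{1+\gamma/4}\rfloor$ and $K=n^{\gamma/5}$. Then Lemma~\ref{lem:slack} needs $O(1)$ stages, and $aM\le n^{1+\gamma}$. In Proposition~\ref{prop:cut} choose a constant $C$ for which the factors $n^{O(1/C)}$ are at most $n^{\gamma/4}$. The stated bounds follow from Lemma~\ref{lem:pair}(i).

In both parts there are polynomially many calls to path pairing, so with high probability all of them are answered correctly.
\end{proof}

When the hypothesis is a decision problem, the same reductions apply with more total memory.

\begin{theorem}\label{thm:decision}
Fix $\delta\in(0,1)$. Suppose that one cycle vs.\ two cycles, with cycles of equal length, or some problem in $\CC$ has a $(T,\mu)$-algorithm with $T(n)=o(\log n)$. Then all of these problems can be solved in $o(\log n)$ rounds with local memory $O(n^\delta)$. The total memory is $n^{2+o(1)}\mu(n)$ for minimum cut and $O(n^2\mu(n))$ for the others. The guarantees on randomness are those of Theorem~\ref{thm:main}.
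\end{theorem}

\begin{proof}
Repeat the proof of Theorem~\ref{thm:main}(a) with $M=\lfloor n/(a\log n)\rfloor$ and Lemma~\ref{lem:pair}(ii). Path pairing now takes $O(T(n))$ rounds and total memory $O(n^2\mu(n))$. The initial contraction takes $O(\log\log n+\log K)$ rounds, whatever $\mu$ is.
\end{proof}

\section{Open Problems}

The main remaining question is whether the decision version of one cycle vs.\ two cycles can serve as the hypothesis of Theorem~\ref{thm:main}. Lemma~\ref{lem:pair}(ii) spends a whole call on each bit of its output, and this is the source of the factor $n$ in Theorem~\ref{thm:decision}.

It would also be good to preserve the number of rounds up to a constant factor with strictly linear total memory, and to remove the factor $n^{o(1)}$ for minimum cut. Finally, our reductions rely on contracting undirected graphs, so they say nothing about the class of directed reachability studied in~\cite{NS}.

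\begin{thebibliography}{99}\small

\bibitem{AB} D. Anderson and G. E. Blelloch. Parallel minimum cuts in $O(m\log^2n)$ work and low depth. \emph{SPAA}, 2021.

\bibitem{ASSWZ} A. Andoni, Z. Song, C. Stein, Z. Wang, and P. Zhong. Parallel graph connectivity in log diameter rounds. \emph{FOCS}, 2018.

\bibitem{BDELM} S. Behnezhad, L. Dhulipala, H. Esfandiari, J. {\L}acki, and V. Mirrokni. Near-optimal massively parallel graph connectivity. \emph{FOCS}, 2019.

\bibitem{AMPC} S. Behnezhad, L. Dhulipala, H. Esfandiari, J. {\L}acki, W. Schudy, and V. Mirrokni. Massively parallel computation via remote memory access. arXiv:1905.07533, 2019.

\bibitem{CoyC} S. Coy and A. Czumaj. Deterministic massively parallel connectivity. \emph{STOC}, 2022.

\bibitem{EGIS} D. Eppstein, Z. Galil, G. F. Italiano, and T. H. Spencer. Separator based sparsification I: Planarity testing and minimum spanning trees. \emph{J. Comput. Syst. Sci.} 52:3--27, 1996.

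\bibitem{GMW} P. Gawrychowski, S. Mozes, and O. Weimann. Minimum cut in $O(m\log^2n)$ time. \emph{ICALP}, 2020.

\bibitem{GMT} H. Gazit, G. L. Miller, and S.-H. Teng. Optimal tree contraction in the EREW model. In \emph{Concurrent Computations}, 1988.

\bibitem{GG} B. Geissmann and L. Gianinazzi. Parallel minimum cuts in near-linear work and low depth. \emph{SPAA}, 2018.

\bibitem{GN} M. Ghaffari and K. Nowicki. Massively parallel algorithms for minimum cut. \emph{PODC}, 2020.

\bibitem{GNT} M. Ghaffari, K. Nowicki, and M. Thorup. Faster algorithms for edge connectivity via random 2-out contractions. \emph{SODA}, 2020.

\bibitem{Goo} M. T. Goodrich. Communication-efficient parallel sorting. \emph{SIAM J. Comput.} 29, 1999.

\bibitem{GSZ} M. T. Goodrich, N. Sitchinava, and Q. Zhang. Sorting, searching, and simulation in the MapReduce framework. \emph{ISAAC}, 2011.

\bibitem{HZ} S. Halperin and U. Zwick. An optimal randomised logarithmic time connectivity algorithm for the EREW PRAM. \emph{J. Comput. Syst. Sci.} 53, 1996.

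\bibitem{HT} J. Holm and J. T\v{e}tek. Massively parallel computation on embedded planar graphs. \emph{SODA}, 2023.

\bibitem{Kar} D. R. Karger. Minimum cuts in near-linear time. \emph{J. ACM} 47, 2000.

\bibitem{KNP} D. R. Karger, N. Nisan, and M. Parnas. Fast connected components algorithms for the EREW PRAM. \emph{SIAM J. Comput.} 28, 1999.

\bibitem{KS} D. R. Karger and C. Stein. A new approach to the minimum cut problem. \emph{J. ACM} 43, 1996.

\bibitem{KSV} H. Karloff, S. Suri, and S. Vassilvitskii. A model of computation for MapReduce. \emph{SODA}, 2010.

\bibitem{Kou} M. Kouck\'y. Universal traversal sequences with backtracking. \emph{J. Comput. Syst. Sci.} 65, 2002.

\bibitem{LT} R. J. Lipton and R. E. Tarjan. Applications of a planar separator theorem. \emph{SIAM J. Comput.} 9, 1980.

\bibitem{MN} S. Mukhopadhyay and D. Nanongkai. Weighted min-cut: Sequential, cut-query, and streaming algorithms. \emph{STOC}, 2020.

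\bibitem{NaS} C. Nalam and T. Saranurak. Maximal $k$-edge-connected subgraphs in weighted graphs via local random contraction. \emph{SODA}, 2023.

\bibitem{NS} D. Nanongkai and M. Scquizzato. Equivalence classes and conditional hardness in massively parallel computations. arXiv:2001.02191, 2020.

\bibitem{NW} C. St. J. A. Nash-Williams. Edge-disjoint spanning trees of finite graphs. \emph{J. London Math. Soc.} 36, 1961.

\bibitem{NSW} N. Nisan, E. Szemer\'edi, and A. Wigderson. Undirected connectivity in $O(\log^{1.5}n)$ space. \emph{FOCS}, 1992.

\bibitem{Rei} O. Reingold. Undirected connectivity in log-space. \emph{J. ACM} 55, 2008.

\bibitem{RVW} T. Roughgarden, S. Vassilvitskii, and J. R. Wang. Shuffles and circuits (on lower bounds for modern parallel computation). \emph{J. ACM} 65, 2018.

\bibitem{TV} R. E. Tarjan and U. Vishkin. An efficient parallel biconnectivity algorithm. \emph{SIAM J. Comput.} 14, 1985.

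\bibitem{Tut} W. T. Tutte. On the problem of decomposing a graph into $n$ connected factors. \emph{J. London Math. Soc.} 36, 1961.

\bibitem{Zeh} N. Zeh. I/O-optimal planar embedding using graph separators. Technical Report TR-01-07, Carleton University, 2001.

\end{thebibliography}

\appendix

\section{Hardness of the Decision Problems under Linear-Size Reductions}

The reduction from ORD in~\cite[Appendix~A.1]{NS} produces cycles of arbitrary lengths. We start with the same cutting of the list, and use two copies to make the lengths equal.

\begin{proposition}\label{prop:ord}
ORD on $n$ nodes reduces to one cycle vs.\ two cycles with equal lengths, and to each of the ten problems of $\CC$ that are not search problems. Each reduction takes $O(1)$ rounds and linear total memory, and produces one instance with $n'=O(n)$ nodes and at most $3n'$ edges.
\end{proposition}

\begin{proof}
Let the list run from $s$ to $t$, and suppose that we must decide whether $x$ precedes $y$. After subdividing the arcs and extending the ends, we may assume that $s,t,x,y$ and the predecessors $x',y'$ of $x,y$ are all distinct.

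Delete the arcs $(x',x)$ and $(y',y)$, ignore directions, and add the edge $\{x',y'\}$. Two paths result; write $u\sim v$ for the one with ends $u$ and $v$. They are $s\sim x$ and $y\sim t$ if $x$ precedes $y$, and $s\sim y$ and $x\sim t$ otherwise. Take two copies of this graph, marked by subscripts, and add the edges
\[
\{x_1,t_2\},\quad\{y_2,s_1\},\quad\{y_1,x_2\},\quad\{s_2,t_1\}.
\]
If $x$ precedes $y$, we obtain the two cycles
\[
s_1\sim x_1-t_2\sim y_2-s_1\qquad\text{and}\qquad t_1\sim y_1-x_2\sim s_2-t_1 .
\]
Each contains one copy of each path, so their lengths are equal. Otherwise we obtain the single cycle
\[
s_1\sim y_1-x_2\sim t_2-x_1\sim t_1-s_2\sim y_2-s_1 .
\]
The same instance serves for graph connectivity, connectivity of a union of cycles, and counting components. With one edge deleted, it serves for cycle detection.

Reachability from $x$ to $y$ in the list is ORD itself. Next, let $F$ be the undirected graph obtained from the list by deleting $(x',x)$. Then $x$ precedes $y$ if and only if they are connected in $F$, which settles $st$-connectivity. Subdividing every edge of $F$ and adding $\{x,y\}$ creates an odd cycle exactly in that case, which settles bipartiteness. For planarity testing, add to $F$ three new nodes and all edges of the complete graph on these nodes together with $x$ and $y$, except $\{x,y\}$. If $x$ and $y$ are connected in $F$, the result contains a subdivision of $K_5$. Otherwise it is $K_5$ minus an edge with trees attached, which is planar.

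Finally, turn the list into a formula in which $s$ is the constant $0$ and every other node is a gate fed by its predecessor. The gate $x$ takes an AND with $0$, the gate $y$ takes an OR with $1$, and all other gates take an OR with $0$. The value at $t$ is $1$ if and only if $x$ precedes $y$.
\end{proof}

\end{document}
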